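# Stability, Derandomization and Randomized Sample Compression Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *stable* sample compression scheme describes a classifier by a few training examples, in a way that is unaffected by deleting the others. To analyze a boosting algorithm, da Cunha, Larsen and Ritzert extended stability to randomized schemes, requiring that deleting examples has the same effect as conditioning on not using them. We ask whether such schemes can be smaller than deterministic ones, and show that for every concept class they save at most a constant factor. A stable randomized scheme of size $s$ that succeeds with probability $6/7$ on training sets of at most $6s$ examples yields a deterministic stable scheme of size $2s$ for training sets of *all* sizes. In particular, the optimal size is either bounded or linear in the sample size. The answer reverses if stability is required of each random seed separately: one example can then suffice where deterministic schemes need arbitrarily many. Our results imply that the boosting scheme of da Cunha et al. is not stable in their sense, and that no general boosting scheme of comparable size is. It can be made stable for each seed, which recovers their generalization bound.

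## 1 Introduction

Sample compression, introduced by Littlestone and Warmuth (1986), proves that a classifier generalizes by rebuilding it from a few training examples. Let $\mathcal X$ be a domain and $\mathcal Y$ a set of labels. A *training set* is a finite subset of $\mathcal X\times\mathcal Y$ in which no point has two labels. A *family* $\mathcal F$ is a collection of training sets that is closed under taking subsets. Examples are the training sets realizable by a binary, multiclass or partial concept class, and those on which a given weak learner keeps its guarantee. We write $\mathcal F_{\le n}$ for the members of $\mathcal F$ with at most $n$ examples.

A *deterministic scheme of size $k$* for $\mathcal F$ assigns to each $S\in\mathcal F$ a subset $\kappa(S)\subseteq S$ of at most $k$ examples. A reconstruction function $\rho$ must turn this subset into a hypothesis $\rho(\kappa(S))$ that is correct on $S$. The scheme is *stable* if
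$$\kappa(S)\subseteq S'\subseteq S\quad\Longrightarrow\quad\kappa(S')=\kappa(S).\tag{1}$$
Bousquet et al. (2020) showed that stable schemes have error $O(k/n)$ on $n$ i.i.d. examples, a logarithmic factor better than the bound for general schemes.

**Randomized Schemes.** Da Cunha, Larsen and Ritzert (2024) let the encoding map $\boldsymbol\kappa$ be random. Its output $\boldsymbol\kappa(S)$ is a finite sequence of examples from $S$, possibly with repetitions, which we call a *message*. We write $T\sqsubseteq S$ if all entries of $T$ lie in $S$. The scheme has *size $s$* if every message has at most $s$ distinct entries. It has *failure probability $\delta$* if, for each $S\in\mathcal F$, the hypothesis $\rho(\boldsymbol\kappa(S))$ errs somewhere on $S$ with probability at most $\delta$.

They call the scheme stable if, for all $S'\subseteq S\in\mathcal F$ with $\Pr[\boldsymbol\kappa(S)\sqsubseteq S']>0$ and all messages $T$,
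$$\Pr[\boldsymbol\kappa(S')=T]=\Pr[\boldsymbol\kappa(S)=T\mid\boldsymbol\kappa(S)\sqsubseteq S'].\tag{2}$$
We call this property *conditional stability*. For a deterministic encoder it reduces to (1). Da Cunha et al. prove that it gives the same error rate as (1), and apply this to their algorithm Sampled Boosting, whose scheme has size logarithmic in $n$.

Their reason for using randomness is computational: suitable sub-samples are easy to draw and seem hard to find deterministically. This leaves a more basic question.

> *Regardless of running time, can a stable randomized scheme be much smaller than every stable deterministic scheme?*

There are reasons to expect so. A randomized scheme may fail, it may be designed separately for each $n$, and the repetitions in a message carry unlimited side information.

**Contribution I: Derandomization.** We show that these three freedoms together are worth only a constant factor.

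**Theorem 1.1.** *There is a universal constant $C>0$ such that the following holds for every family $\mathcal F$ and all integers $n,s\ge1$. Suppose that $\mathcal F_{\le n}$ has a conditionally stable scheme of size $s$ and failure probability $\delta<1$. Let*
$$k=2s\ \ \text{ if }\delta\le1/7,\qquad\quad k=\left\lceil\frac{Cs}{1-\delta}\ln\frac2{1-\delta}\right\rceil\ \ \text{ otherwise.}$$
*Then $\mathcal F_{\le n}$ has a stable deterministic scheme of size $k$. If $n\ge3k$, then so does all of $\mathcal F$.*

The deterministic scheme uses no side information. Its encoder for $\mathcal F_{\le n}$ is Algorithm 1. The factor $1/(1-\delta)$ is necessary, as we show at the end of Section 3.

> **Algorithm 1: Anchored Voting**
>
> **Input:** A training set $S\in\mathcal F_{\le n}$ and a conditionally stable scheme $(\boldsymbol\kappa,\rho)$ for $\mathcal F_{\le n}$.
>
> **Result:** A set $B\subseteq S$, reconstructed as the plurality vote
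> $$V_B(x)=\arg\max_{y}\ \Pr\big[\rho(\boldsymbol\kappa(B))\text{ is correct on }B\text{ and maps }x\text{ to }y\big].$$
>
> 1. $B\gets$ the most likely value of the set of entries of $\boldsymbol\kappa(S)$ (the *anchor*)
> 2. **while** $V_B$ errs on $S$ **do** add to $B$ the first example of $S$ on which $V_B$ errs
> 3. **return** $B$

The theorem determines the optimal size of conditionally stable schemes, for every family and every sample size, in terms of one deterministic parameter.

**Corollary 1.2.** *Let $k^*\in\{1,2,\dots,\infty\}$ be the least positive size of a stable deterministic scheme for $\mathcal F$. Let $s^*(n)$ be the least positive size of a conditionally stable scheme for $\mathcal F_{\le n}$ with failure probability $1/7$. Then*
$$\min\{n/6,\ k^*/2\}\ \le\ s^*(n)\ \le\ \min\{n,\ k^*\}.$$

Thus $s^*(n)$ is either bounded or linear in $n$. It never grows logarithmically.

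### 1.1 Stability for Each Seed

There is a second natural way to randomize (1). Call a randomized scheme *seedwise stable* if every realization $\kappa$ of $\boldsymbol\kappa$ satisfies $\kappa(S')=\kappa(S)$ whenever $\kappa(S)\sqsubseteq S'\subseteq S$. Each seed then gives a stable encoder, which may be incorrect on some training sets.

**Contribution II: An Unbounded Separation.** Seedwise stable schemes cannot be derandomized. Let $\mathcal X=\mathbb N^M$ and $\mathcal Y=\{-1,1\}$. Say that coordinate $j$ *separates* $S$ if every negative point of $S$ has a strictly smaller $j$th coordinate than every positive point. For $\delta\in(0,1)$, let $\mathcal G(M,\delta)$ be the family of training sets that are separated by at least $(1-\delta)M$ coordinates.

**Theorem 1.3.** *Let $M\ge1$, $\delta\in(0,1)$ and $\mathcal G=\mathcal G(M,\delta)$.*

1. *The family $\mathcal G$ has a seedwise stable scheme of size $1$ and failure probability $\delta$.*
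2. *For every integer $k\ge1$ with $6k^2\le\delta M$, the family $\mathcal G_{\le3k}$ has no stable deterministic scheme of size $k$.*

The gap is unbounded as $M$ grows, however small $\delta$ is. By Theorem 1.1, the same holds for the gap between the two notions of randomized stability.

Every training set in $\mathcal G$ is realizable by a decision stump, which gives the following consequence for boosting.

**Corollary 1.4.** *For every $n\ge6$ there is a class of decision stumps of VC-dimension $O(\ln n)$ with the following property. Every conditionally stable scheme with failure probability $1/7$ for its realizable training sets of at most $n$ examples has size greater than $n/6$.*

On this class, the scheme of Sampled Boosting has size $O(\ln^2n)$. So that scheme is not conditionally stable in general, contrary to Lemma 3.3 of da Cunha et al. (2024), and no other algorithm can meet the same size bound under (2). Their generalization bound is nevertheless correct. In Section 4 we locate the gap in the lemma and recover the bound through seedwise stability.

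### 1.2 Main Ideas in the Proofs

Condition (2) says that deleting examples does not change the odds between two surviving messages. The anchor is therefore a stable function of $S$. It may reconstruct to a poor hypothesis, but it bounds the probability of every other set of entries. The messages inside a set $B$ can thus outweigh the anchor by a factor of at most $\sum_{i\le s}\binom{|B|}{i}$.

Each mistake in Algorithm 1 refutes at least half of the probability mass that was still correct. The scheme must also succeed on the enlarged set $B$, so new messages must outweigh the refuted ones. Their mass grows exponentially in the number of mistakes, while the upper bound grows polynomially. Hence the loop stops after $O(s)$ steps.

To reach all sample sizes, we show that stable deterministic compression is a local property. A scheme of size $k$ for sets of at most $3k$ examples extends to every set whose subsets of that size lie in $\mathcal F$, even if the set itself does not.

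This extension also drives Theorem 1.3. It forces a scheme for $\mathcal G$ to handle two opposite corners of a large grid, a set in which any few examples are separated by most coordinates. By Ramsey's theorem we may assume that the scheme only compares coordinate values. To be correct, the retained examples must then have values in the interior of the grid in many coordinates. This leaves enough freedom to shift them both forwards and backwards inside the training set. Stability says that the retained set is chosen over both of its shifts, which is impossible for a scheme that only compares values.

### 1.3 Other Related Work

Without stability, binary classes of VC-dimension $d$ have compression schemes of size $2^{O(d)}$ (Moran and Yehudayoff, 2016), recently improved to $O(d^2\log^2d)$ by Cai et al. (2026). For stable deterministic schemes, quadratic lower bounds appear in arXiv:2612.21318 and arXiv:2612.23478. An exponential lower bound is due to Wu; we know it through its description in arXiv:2612.44200. Theorem 1.3 also implies an exponential bound, and we claim no novelty for that consequence. The new feature is that the hard family has a seedwise stable scheme of size one. We know of no earlier general comparison between the sizes of randomized and deterministic stable schemes.

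Several of our tools are classical. Condition (2) is a form of the choice axiom of Luce (1959). The loop in Algorithm 1 is a weighted halving algorithm (Littlestone, 1988), here with a pool of voters that grows with every mistake. Compressing to the mistakes of an online learner appears in Floyd and Warmuth (1995), and Hanneke and Kontorovich (2021) exploit the stability of such schemes. Our extension lemma compares two encodings on their union, as in no-clash teaching (Kirkpatrick et al., 2019). Using Ramsey's theorem to make an algorithm comparison-based goes back at least to Yao (1981), and Alon et al. (2019) used it in learning theory. Weighted sampling by random keys, used in Section 4, is standard (Efraimidis and Spirakis, 2006).

### 1.4 Preliminaries

Boldface letters denote random objects. We fix linear orders on labels, on examples and on finite sets of examples. They define the word "first" and break all ties.

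The encoders of da Cunha et al. read a sequence and an upper bound $n$ on its length. Fixing $n$ and listing each training set in increasing order turns their schemes into schemes for $\mathcal F_{\le n}$ in our sense. We require (2) for every $S'$ for which the conditioning is defined, which is how their generalization proof uses it. A finite set supports only countably many messages, so the distribution of $\boldsymbol\kappa(S)$ is discrete.

For deterministic schemes, some authors, including Hanneke and Kontorovich and da Cunha et al., weaken the conclusion of (1) to $\rho(\kappa(S'))=\rho(\kappa(S))$. The schemes of Theorem 1.1 satisfy both versions. We prove the lower bound of Theorem 1.3 only for version (1).

## 2 Derandomization via Anchored Voting

We now prove Theorem 1.1. Fix a conditionally stable scheme $(\boldsymbol\kappa,\rho)$ for $\mathcal F_{\le n}$ of size $s$ and failure probability $\delta<1$. Since $\delta$ is only an upper bound, we may assume $\delta\ge1/7$.

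For $B\in\mathcal F_{\le n}$ and a point $x$, the probabilities defining $V_B(x)$ have a sum between $1-\delta$ and $1$. Their maximum is therefore attained, by finitely many labels, and $V_B$ is well defined. Only hypotheses that are correct on $B$ take part in the vote, so $V_B$ is correct on $B$. Each iteration of Algorithm 1 thus adds a new example, and the algorithm stops with a set $B$ for which $V_B$ is correct on $S$. As $V_B$ depends on $B$ alone, we have a deterministic scheme for $\mathcal F_{\le n}$.

### 2.1 Stability

Let $\nu_S(A)$ be the probability that the set of entries of $\boldsymbol\kappa(S)$ is exactly $A$. The anchor of $S$ is the first maximizer of $\nu_S$.

**Lemma 2.1.** *If Algorithm 1 returns $B$ on input $S$, and $B\subseteq S'\subseteq S$, then it returns $B$ on input $S'$.*

*Proof.* Let $B_0\subseteq B$ be the anchor of $S$. Then $\Pr[\boldsymbol\kappa(S)\sqsubseteq S']\ge\nu_S(B_0)>0$. By (2), $\nu_{S'}$ is proportional to $\nu_S$ on the subsets of $S'$. Since $B_0$ is one of these subsets, it is also the anchor of $S'$.

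Suppose that the two runs currently hold the same set. If the run on $S$ adds an example, that example lies in $B\subseteq S'$, so it is also the first misclassified example of $S'$. If the run on $S$ stops, so does the run on $S'$. By induction the runs coincide. ∎

### 2.2 Small Size

**Lemma 2.2.** *Algorithm 1 returns at most $k$ examples, where $k$ is as in Theorem 1.1.*

*Proof.* Fix $S$. Let $B_t$ be the set held after $t$ iterations, so that $|B_t|\le s+t$, and put $\nu=\nu_S(B_0)>0$. With $\mathbf T=\boldsymbol\kappa(S)$, define
$$Z_t=\Pr[\mathbf T\sqsubseteq B_t],\qquad F_t=\Pr[\mathbf T\sqsubseteq B_t\text{ and }\rho(\mathbf T)\text{ errs on }B_t].$$
Messages have at most $s$ distinct entries, and $B_0$ maximizes $\nu_S$. Hence
$$\nu\ \le\ Z_t\ \le\ \nu\sum_{i=0}^s\binom{s+t}{i}.\tag{3}$$
By (2), the distribution of $\boldsymbol\kappa(B_t)$ is that of $\mathbf T$ conditioned on $\mathbf T\sqsubseteq B_t$. The failure bound for the training set $B_t$ therefore reads
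$$F_t\le\delta Z_t.\tag{4}$$

Suppose that the algorithm adds $(x,y)$ to $B_t$. The messages inside $B_t$ whose hypotheses are correct on $B_t$ have probability $Z_t-F_t$ under $\mathbf T$. Up to normalization, these probabilities are the weights in the vote $V_{B_t}$. The label $y$ lost the vote at $x$, so it received at most half of the weight. The other voters err on $B_{t+1}$, as do all messages already counted in $F_t$. Thus
$$F_{t+1}\ \ge\ F_t+\frac{Z_t-F_t}2\ =\ \frac{Z_t+F_t}2.$$
This gives $F_1\ge\nu/2$. Together with (4), it also gives $F_{t+1}\ge\lambda F_t$ for $\lambda=(1+\delta)/(2\delta)$. So if the algorithm performs $t\ge1$ iterations, then
$$Z_t\ \ge\ \frac{F_t}{\delta}\ \ge\ \frac{\lambda^{t-1}\nu}{2\delta}\ =\ \frac{\lambda^t\nu}{1+\delta}.$$
Comparing with (3), we obtain
$$\lambda^t\le(1+\delta)\sum_{i=0}^s\binom{s+t}{i}.\tag{5}$$

If $\delta=1/7$, then $\lambda=4$ and (5) gives $4^t\le\frac87\,2^{s+t}$. Hence $t\le s$, and the output has at most $2s$ examples.

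For general $\delta$, put $p=1-\delta$ and $u=t/s$. We have $\ln\lambda\ge\ln(1+p/2)\ge p/3$, and the sum in (5) is at most $(e(1+u))^s$. Taking logarithms and dividing by $s$ gives $pu/3\le\ln(2e)+\ln(1+u)$. Therefore $u=O(p^{-1}\ln(2/p))$, as required. ∎

### 2.3 From Small Training Sets to All Training Sets

Let $k\ge1$, and let $(\kappa,\rho)$ now be any stable deterministic scheme of size $k$ for $\mathcal F_{\le3k}$. Call a finite set $S$ of examples *admissible* if all its subsets of at most $3k$ examples lie in $\mathcal F$. A *basis* of an admissible set $S$ is a set $B\subseteq S$ with $|B|\le k$ such that
$$\kappa(B\cup U)=B\qquad\text{for every }U\subseteq S\text{ with }|U|\le k.$$

**Lemma 2.3.** *Every admissible set $S$ has exactly one basis $B$, and $\rho(B)$ is correct on $S$.*

*Proof.* Two bases $B,B'$ satisfy $B=\kappa(B\cup B')=B'$. Taking $U$ to be a single example shows that $\rho(B)$ is correct on that example. It remains to prove existence.

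Let $S$ be a smallest admissible set without a basis. If $|S|\le3k$, then $\kappa(S)$ is a basis by (1). Hence $|S|>3k$.

For each $z\in S$, let $B_z$ be the basis of $S\setminus\{z\}$. It is not a basis of $S$, so there is a set $U_z\subseteq S$ with $|U_z|\le k$ and $\kappa(B_z\cup U_z)\ne B_z$. Necessarily $z\in U_z$. We claim that every ordered pair $(z,z')$ of distinct examples of $S$ satisfies
$$z\in B_{z'}\quad\text{or}\quad z'\in B_z\quad\text{or}\quad z'\in U_z\setminus\{z\}.\tag{6}$$
Suppose that the first two alternatives fail. Then $B_{z'}\subseteq S\setminus\{z\}$ and $B_z\subseteq S\setminus\{z'\}$, so $B_z=\kappa(B_z\cup B_{z'})=B_{z'}$. Thus $B_z$ is the basis of $S\setminus\{z'\}$, and $U_z$ cannot be contained in that set. This proves (6).

The three alternatives hold for at most $k|S|$, $k|S|$ and $(k-1)|S|$ ordered pairs, respectively. Hence $|S|(|S|-1)\le(3k-1)|S|$, which contradicts $|S|>3k$. ∎

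*Proof of Theorem 1.1.* Lemmas 2.1 and 2.2 give a stable deterministic scheme of size $k$ for $\mathcal F_{\le n}$. Suppose that $n\ge3k$. Every $S\in\mathcal F$ is admissible, and we encode it by its basis $B$. This is correct by Lemma 2.3. It is stable because $B$ is also a basis of every $S'$ with $B\subseteq S'\subseteq S$. ∎

*Proof of Corollary 1.2.* If $s^*(n)\le n/6$, then Theorem 1.1 gives $k^*\le2s^*(n)$. For the upper bound, stable deterministic schemes are conditionally stable, and keeping the whole training set is a stable scheme of size $n$. ∎

## 3 A Separation via Order Invariance

This section proves Theorem 1.3. Throughout, $\mathcal G=\mathcal G(M,\delta)$.

### 3.1 A Scheme of Size One

The seed is a uniformly random coordinate $j$. If $S$ has no positive example, the encoder sends the empty message, which is reconstructed as the constant $-1$. Otherwise it selects the positive example $(z,1)$ with the smallest $z_j$ and sends it repeated $j$ times. The reconstructed hypothesis labels $x$ positive exactly when $x_j\ge z_j$. The repetitions serve only to tell $\rho$ the seed.

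For a fixed $j$, deleting examples outside the message does not change the message. The hypothesis is correct whenever $j$ separates $S$, which has probability at least $1-\delta$. This proves the first part of the theorem.

### 3.2 Making a Scheme Order Invariant

For the second part, let $6k^2\le\delta M$, and suppose that $(\kappa,\rho)$ is a stable deterministic scheme of size $k$ for $\mathcal G_{\le3k}$. Extend $\rho$ arbitrarily to all finite sets of examples. We use the product Ramsey theorem.

**Theorem 3.1** (see Graham et al., 1990). *For all positive integers $M,a,b,c$ with $a\le b$ there is an $N$ with the following property. However the tuples $(E_1,\dots,E_M)$ of $a$-element subsets of $[N]$ are colored with $c$ colors, there are $b$-element sets $A_1,\dots,A_M\subseteq[N]$ such that all tuples with $E_j\subseteq A_j$ for every $j$ have the same color.*

Call two sequences of points $(p^1,\dots,p^r)$ and $(q^1,\dots,q^r)$ *similar* if $p^i_j<p^{i'}_j\iff q^i_j<q^{i'}_j$ for all $i,i',j$. Similar sequences also have the same ties. Given labels $y_1,\dots,y_r$ and $I\subseteq[r]$, write $P_I=\{(p^i,y_i):i\in I\}$, and define $Q_I$ likewise. For similar sequences, $P_I\in\mathcal G$ if and only if $Q_I\in\mathcal G$.

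**Lemma 3.2.** *For every integer $G\ge1$ there are sets $A_1,\dots,A_M\subset\mathbb N$ of size $G+1$ such that the following holds. For any two similar sequences of $r\le2k$ points in $A_1\times\dots\times A_M$, any labels, and any $I\subseteq[r]$:*

- *(a) if $P_{[r]}\in\mathcal G$ and $\kappa(P_{[r]})=P_I$, then $\kappa(Q_{[r]})=Q_I$;*
- *(b) $\rho(P_I)(p^i)=\rho(Q_I)(q^i)$ for every $i\in[r]$.*

*Proof.* Identify each box $E_1\times\dots\times E_M$ with $|E_j|=2k$ with $[2k]^M$, using the increasing bijection in every coordinate. Color the box by the behavior of the scheme on it under this identification. That is, for each set $U$ of at most $2k$ labeled points of the box, the color records the restriction of $\rho(U)$ to the box, and also $\kappa(U)$ if $U\in\mathcal G$. The number of colors is bounded in terms of $k$ and $M$.

Apply Theorem 3.1 with $a=2k$ and $b=G+1+2k$, and let $A_j$ consist of the $G+1$ smallest elements of the $j$th resulting set. Given a sequence of at most $2k$ points in $A_1\times\dots\times A_M$, complete its values in each coordinate to a set of size $2k$ using discarded elements. These are larger than all its values. Two similar sequences therefore occupy the same positions in their boxes. The boxes have the same color, which gives (a) and (b). ∎

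### 3.3 A Hard Training Set

Any $k+1$ vectors in $\{0,1\}^k$ satisfy a nontrivial linear relation with integer coefficients. There are finitely many such lists of vectors, so there is an integer $\Delta\ge1$ such that coefficients of absolute value at most $\Delta$ always suffice. Put
$$w=2\Delta k+1,\qquad G=2Mw.$$
Apply Lemma 3.2, and rename the elements of each $A_j$ as $0,1,\dots,G$ in increasing order. This affects neither similarity nor membership in $\mathcal G$. With $x$ ranging over $\{0,\dots,G\}^M$, define
$$S=\Big\{(x,-1):\sum_jx_j\le\tfrac{(k+1)G}2\Big\}\ \cup\ \Big\{(x,1):\sum_j(G-x_j)\le\tfrac{(k+1)G}2\Big\}.$$

A negative point of $S$ has at most $k+1$ coordinates with $x_j\ge G/2$. A positive point has at most $k+1$ coordinates with $x_j\le G/2$. Any $3k$ examples of $S$ are therefore separated by all but at most $3k(k+1)\le6k^2\le\delta M$ coordinates. Hence $S$ is admissible for $\mathcal G$. By Lemma 2.3 it has a basis
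$$B=\{(x^1,y_1),\dots,(x^\ell,y_\ell)\},\qquad\ell\le k,$$
and $\rho(B)$ is correct on $S$.

For each coordinate $j$, sort the set $\{0,G,x^1_j,\dots,x^\ell_j\}$ and cut it at every gap larger than $2\Delta$. We call the pieces *clusters*, and regard clusters in different coordinates as different. A cluster is *free* if it contains neither $0$ nor $G$.

Since $G>2\Delta(k+1)$, no cluster contains both $0$ and $G$. A cluster that is not free thus has at most $k+1$ values, and lies in $[0,2\Delta k]$ or in $[G-2\Delta k,G]$.

**Lemma 3.3.** *There are at most $k$ free clusters in total.*

*Proof.* Suppose there are at least $k+1$. For a cluster $C$ in coordinate $j$, let $u_C\in\{0,1\}^\ell$ indicate the indices $i$ with $x^i_j\in C$. By the choice of $\Delta$, there are integers $a_C\in[-\Delta,\Delta]$, not all zero, that vanish outside the free clusters and satisfy $\sum_Ca_Cu_C=0$.

Define $v^i\in\mathbb Z^M$ by $v^i_j=a_C$, where $C$ is the cluster of $x^i_j$. Then $\sum_jv^i_j=\sum_Ca_Cu_C(i)=0$ for every $i$. Let
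$$B^{\pm}=\{(x^i\pm v^i,\ y_i):i\in[\ell]\}.$$
Free clusters are more than $2\Delta$ away from $0$ and $G$, so the shifted points stay in the grid. Their coordinate sums are unchanged, so $B^-,B^+\subseteq S$. As $B$ is a basis,
$$\kappa(B^-\cup B)=B\qquad\text{and}\qquad\kappa(B\cup B^+)=B.\tag{7}$$

We claim that the sequences
$$(x^1-v^1,\dots,x^\ell-v^\ell,\ x^1,\dots,x^\ell)\quad\text{and}\quad(x^1,\dots,x^\ell,\ x^1+v^1,\dots,x^\ell+v^\ell)$$
are similar. Fix a coordinate. The values that come from one cluster $C$ all increase by $a_C$ from the first sequence to the second, so comparisons among them are unchanged. In both sequences, each value is within $\Delta$ of the value $x^i_j$ it comes from. Distinct clusters are more than $2\Delta$ apart, so comparisons across clusters are unchanged too.

Apply Lemma 3.2(a), with $I$ the second half of the indices, to the first equality in (7). It gives $\kappa(B\cup B^+)=B^+$. By the second equality, $B^+=B$.

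In each coordinate $j$, the shift $x^i_j\mapsto x^i_j+v^i_j$ is strictly increasing on $\{x^1_j,\dots,x^\ell_j\}$. Since $B^+=B$, it maps this finite set onto itself, so it is the identity. Hence every $a_C$ is zero, a contradiction. ∎

*Proof of Theorem 1.3, second part.* Let $J$ be the set of coordinates that contain a free cluster. By Lemma 3.3, $|J|\le k$. Define points $p$ and $q$ by
$$p_j=q_j=G/2\ \ \text{ for }j\in J,\qquad\quad p_j=w,\ \ q_j=G-w\ \ \text{ for }j\notin J.$$
Both $\sum_jp_j$ and $\sum_j(G-q_j)$ are at most $kG/2+Mw=(k+1)G/2$. Thus $(p,-1)$ and $(q,1)$ belong to $S$.

For $j\notin J$, every value $x^i_j$ lies in $[0,2\Delta k]$ or in $[G-2\Delta k,G]$, while $p_j$ and $q_j$ both lie strictly between these intervals. For $j\in J$, the two points agree. So $(x^1,\dots,x^\ell,p)$ and $(x^1,\dots,x^\ell,q)$ are similar sequences of length at most $2k$. Lemma 3.2(b) gives $\rho(B)(p)=\rho(B)(q)$, contradicting the correctness of $\rho(B)$ on $S$. ∎

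**The Dependence on $\delta$ in Theorem 1.1.** Consider $\mathcal G(12k^2,1/2)_{\le3k}$, and change the encoder of Section 3.1 so that it selects a uniformly random positive example, independently of $j$. This scheme has size one and is conditionally stable. It succeeds if $j$ separates $S$ and the selected example minimizes the $j$th coordinate among the positive ones. We may therefore take $1-\delta=1/(6k)$. By Theorem 1.3, every stable deterministic scheme for this family has size greater than $k=1/(6(1-\delta))$.

## 4 Consequences for Boosting

### 4.1 Conditional Stability

*Proof of Corollary 1.4.* Let $M=2n^2$, and take the stumps on $\mathbb N^M$ that label $x$ positive exactly when $x_j\ge\theta$. They label any $d$ points in at most $M(d+1)$ ways, so their VC-dimension is $O(\ln n)$. They realize every training set in $\mathcal G(M,1/2)$.

Suppose there is a scheme as in the corollary of size $s$, with $1\le s\le n/6$. Theorem 1.1 gives a stable deterministic scheme of size $k=2s$ for all realizable training sets. Since $6k^2\le\frac23n^2\le M/2$, this contradicts Theorem 1.3. ∎

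We now explain where Sampled Boosting departs from (2). The algorithm has a deterministic weak learner with advantage $\gamma$, whose hypotheses come from a class of VC-dimension $d$. It runs for $K=O(\gamma^{-2}\ln(n/\delta))$ rounds. In round $t$, example $(x,y)$ has weight
$$w_t(x,y)=\exp\Big(-\alpha y\sum_{i<t}h_i(x)\Big)$$
for a fixed $\alpha$. The algorithm draws $m=O(\gamma^{-2}(d+\ln(1/\gamma)))$ examples independently, in proportion to these weights, and passes them to the weak learner to get $h_t$. The message is the list of all $Km$ draws, and the classifier is the majority vote of $h_1,\dots,h_K$.

A message $T$ determines all the weights. For $T\sqsubseteq S'\subseteq S$, writing $w_t(S)$ for the total weight of $S$, we get
$$\Pr[\boldsymbol\kappa(S)=T]=\Pr[\boldsymbol\kappa(S')=T]\cdot\prod_{t=1}^K\left(\frac{w_t(S')}{w_t(S)}\right)^m.$$
Condition (2) requires the product to be the same for all such $T$, but $w_t$ depends on the earlier draws. Conditioning a later round to land in $S'$ thus changes the distribution of the earlier rounds. The induction in Lemma 3.3 of da Cunha et al. does not account for this.

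### 4.2 Seedwise Stability and Generalization

The draws can be implemented differently without changing their distribution. Give each example $z$ independent standard exponential *keys* $\mathbf e_{t,i}(z)$ for $t\in[K]$ and $i\in[m]$. Let the $i$th draw of round $t$ be the example $z\in S$ that minimizes $\mathbf e_{t,i}(z)/w_t(z)$.

**Lemma 4.1.** *These draws have the same joint distribution as those of Sampled Boosting. For fixed keys, deleting examples that are never drawn leaves the message unchanged.*

*Proof.* The weights $w_t$ depend only on the keys of earlier rounds. Given those keys, the variables $\mathbf e_{t,i}(z)/w_t(z)$ are independent and exponential with rates $w_t(z)$. So the $m$ minimizers are independent, and each equals $z$ with probability $w_t(z)/w_t(S)$.

For the second claim, use induction on $t$. If the earlier draws are unchanged, so is the function $w_t$. Each minimizer of round $t$ is still present, and hence is still the minimizer. ∎

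Thus Sampled Boosting has a seedwise stable implementation, with the keys as its seed. Its generalization bound follows from the deterministic theory.

**Theorem 4.2** (Bousquet et al., 2020, as stated by Hanneke and Kontorovich, 2021). *Let $\kappa$ map each sequence of examples to a subsequence of at most $k$ examples, and suppose that deleting examples outside $\kappa(S)$ never changes $\rho(\kappa(S))$. Let $n>2k$, $\beta\in(0,1)$ and $\mathbf S\sim\mathcal D^n$. With probability at least $1-\beta$, if $\rho(\kappa(\mathbf S))$ is correct on $\mathbf S$, then its error under $\mathcal D$ is at most $2(k\ln4+\ln(1/\beta))/(n-2k)$.*

Treat the keys of each training example as additional features that the hypotheses ignore. The augmented examples are still i.i.d. Let $\kappa$ keep the examples that are drawn at least once, and let $\rho$ rerun the algorithm on them with the same $K$, $m$ and $\alpha$. By Lemma 4.1, this deterministic pair reconstructs the voting classifier and satisfies the assumption of Theorem 4.2 with $k=Km$.

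By Lemma 3.1 of da Cunha et al., whose proof does not use stability, the voting classifier is correct on the training set with probability at least $1-\delta$. Taking $\beta=\delta$, we conclude that with probability at least $1-2\delta$ its error is
$$O\!\left(\frac{Km+\ln(1/\delta)}{n}\right)=O\!\left(\frac{(d+\ln(1/\gamma))\ln(n/\delta)}{\gamma^4n}\right),$$
where the bound is trivial if $n\le4Km$. Up to rescaling $\delta$, this is the single-logarithm bound in their Theorem 1.1.

## 5 Conclusion

Whether randomness helps stable compression depends on how stability is extended. Under conditional stability and constant failure probability, it saves at most a constant factor for every family, and the optimal size is bounded or linear in the sample size. Under seedwise stability, which is the notion that Sampled Boosting can satisfy, it can reduce an arbitrarily large size to one.

Three questions remain. First, the family in Theorem 1.3 corresponds to a partial concept class. For total binary classes, Corollary 1.4 separates the two notions only at a given sample size. If a total binary class has a seedwise stable scheme of size $s$ for all sample sizes, must it have a stable deterministic scheme of size polynomial in $s$? Second, do Lemma 2.3 and the lower bound in Theorem 1.3 have analogues when stability preserves only the hypothesis? Finally, Algorithm 1 uses exact message probabilities, and we do not know whether an efficient conditionally stable scheme always yields an efficient deterministic one.

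## References

- N. Alon, R. Livni, M. Malliaris and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.
- O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.
- Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang and M. K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.
- A. da Cunha, K. G. Larsen and M. Ritzert. Boosting, voting classifiers and randomized sample compression schemes. arXiv:2402.02976, 2024.
- P. S. Efraimidis and P. G. Spirakis. Weighted random sampling with a reservoir. *Information Processing Letters*, 2006.
- S. Floyd and M. K. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 1995.
- R. L. Graham, B. L. Rothschild and J. H. Spencer. *Ramsey Theory*, second edition. Wiley, 1990.
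- S. Hanneke and A. Kontorovich. Stable sample compression schemes: New applications and an optimal SVM margin bound. *ALT*, 2021.
- D. Kirkpatrick, H. U. Simon and S. Zilles. Optimal collusion-free teaching. *ALT*, 2019.
- N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.
- N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.
- S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 2016.
- A. C. Yao. Should tables be sorted? *Journal of the ACM*, 1981.
- *Quadratic lower bounds for recursive teaching, no-clash teaching and stable sample compression.* arXiv:2612.21318.
- *Refuting the RTD, NCTD, and stable sample compression conjectures.* arXiv:2612.23478.
- *Proper sample compression requires exponential size.* arXiv:2612.44200.
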